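# A Model-Free Policy That Is Average-Cost Optimal in Multiclass Queueing Networks with Ergodic Input and a Speed Margin

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Reinforcement learning (RL) produces good scheduling policies for multiclass queueing networks without being told arrival rates, service times or routes. Gluzman [9] showed this experimentally, and Dai and Gluzman [8] developed the method further. The algorithm of [9] restarts a simulator for each episode, discounts future costs, and assumes Poisson arrivals and exponential services. That paper asks for a stable method that optimizes the long-run average directly, and for one that can learn under time-dependent arrivals.

We study the question behind these requests. Can a scheduler that knows nothing about the input, and sees only the running network, do as well as one that knows the whole probability law of the input?

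One line of work keeps the Markov model. It gives near-optimal learning when a stabilizing policy is known [15], Bayesian regret bounds under ergodicity assumptions [1], convergence of exact natural policy gradient in generalized switches [10], and convergence of zeroth-order search to stationary points [20].

A second line allows arbitrary traffic but changes the objective. Neely [17] matches the utility of look-ahead policies while keeping the queues bounded, and Huang, Golubchik and Huang [12] obtain stability. These results do not minimize the number of jobs.

A third line comes from universal prediction. A single strategy can be optimal for all ergodic processes when its actions do not affect the future [2, 11]. For reactive environments, Ryabko and Hutter [18] treat countable classes of models in which one can recover from any mistake. Networks raise three difficulties that these results do not address:

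- An exploratory policy can be unstable even though every station has load below one [14, 19].
- The network may never empty, so there are no regeneration times at which to begin a new experiment.
- With heavy-tailed or strongly dependent input, one badly timed experiment can cost more than the whole past. The learner does not know how rare such times are.

Our conclusions are the following.

1. We construct a single policy with no parameters. Almost surely, its long-run average number of jobs is at most that of any non-anticipating policy, including policies designed for the true law (Theorem 1). This holds in every network with preemptive service and for every stationary ergodic input such that:
   - (a) jobs bring finite mean work and a finite mean number of operations per unit time, and all loads are below one;
   - (b) each station, taken in isolation, could be run at finite cost at some slightly lower speed;
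   - (c) routes are bounded, or their late operations satisfy a similar condition.
2. The speed margin in (b) cannot be removed. If we only assume that the optimal cost is finite, no universal policy exists, even for one station (Theorem 2).
3. Arrival times, routes and service times may depend on each other and on the past in any way. For Poisson arrivals with constant or periodic rates and independent jobs, condition (a) alone suffices. Infinite service-time variances and Markov routing with feedback are therefore covered.

To our knowledge this is the first universal optimality theorem for holding costs in multi-station networks. It is asymptotic: we prove no convergence rate, and the policy is not computationally practical. The policy may idle, and it may reorder jobs within a class.

The proof has two main ingredients. The first is a pathwise tail inequality for a scheduling rule that needs no knowledge of job sizes. It builds on the single-server analysis of least attained service by Kalyanasundaram and Pruhs [13] and its weighted form [6]. The second is a way to run episodes from the empty state on a network that is not empty. It gives priority to newer jobs, an idea used for stability in [3]. Combining countably many experts [11] and running a bandit algorithm on long blocks [4] are standard devices.

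## 2 Control of multiclass queueing networks with general input

### 2.1 The criss-cross network

In the criss-cross network, station 1 serves two classes, and one of them continues to station 2. With Poisson arrivals and exponential services, the queue lengths are a sufficient state.

Suppose instead that demand follows a daily cycle and that a long service at station 2 tends to announce a burst of arrivals. An informed scheduler would then use the time of day and past service times. It might even serve a job in order to learn from it. These are the competitors we allow.

Regeneration can also fail. If one job arrives per unit time and needs 0.9 at each station, then no policy ever empties the network.

### 2.2 General formulation

There are $L$ stations of unit speed and $J$ classes, each class belonging to one station. Job $n$ arrives at time $t_n\in\mathbb R$ with a finite, nonempty sequence of operations. Each operation has a class and a positive size. Simultaneous arrivals are allowed and are numbered. The *length* $q_n$ of a job is its number of operations plus its total size.

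The collection $\omega$ of all jobs is the *input*. We assume that it is stationary and ergodic under the time shifts $\theta_u$. For marks $x_n\ge0$ defined from the input in a shift-invariant way, put
$$r[x]=\mathbb E\sum_{0<t_n\le1}x_n .$$
Let $p_n^l$ be the total work of job $n$ at station $l$, and let $\rho_l=r[p^l]$. Let $p_n^{>K}$ be the total size of its operations after the $K$th.

The network starts empty and receives the jobs with $t_n>0$. The scheduler observes arrivals, completions of operations, and the current class of each job. A *policy* assigns service rates to the jobs present, with sum at most one at each station. The rates are a measurable function of time, past observations and a random seed independent of the input. Service is preemptive-resume.

Let $N^\pi(t)$ be the number of jobs under policy $\pi$, and define
$$\eta_\pi=\limsup_{t\to\infty}\frac1t\int_0^tN^\pi(u)\,du,\qquad \eta^*=\inf_\pi\ \operatorname{ess\,inf}\eta_\pi .\tag{2.1}$$
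Thus no policy beats $\eta^*$, even with small positive probability.

**Definition 1.** A stream of work $(t_n,x_n)$ is *servable at speed $c$* if, with positive probability, a single server of speed $c$ can schedule the items with $t_n>0$ so that their long-run average number, as in (2.1), is finite. The schedule may use the whole input.

Our assumptions are:

- **(A1)** $r[q]<\infty$, and $\rho_l<1$ for every $l$.
- **(A2)** For some $c<1$, every stream $(t_n,p_n^l)$ is servable at speed $c$.
- **(A3)** For every $c>0$ there is $K$ such that $(t_n,p_n^{>K})$ is servable at speed $c$.

Assumption (A2) holds whenever some policy has finite cost in the network with slightly slowed stations. Assumption (A3) is automatic when routes are bounded.

## 3 Learning approach for queueing network control

### 3.1 Optimality guarantee for the average cost objective

Sections 3.2–3.4 define a policy $\Pi$. Its definition does not involve the law of the input or the constants in (A1)–(A3). The proof of the following theorem is in Sections 6.1–6.5.

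**Theorem 1.** *For every network and every stationary ergodic input satisfying (A1)–(A3),*
$$\eta_\Pi=\eta^*<\infty\quad\text{almost surely.}$$
*In particular, $\eta_\Pi\le\eta_\pi$ almost surely for every policy $\pi$.*

The policy alternates between *episodes*, in which it tries a controller, and a *safe mode*, in which it recovers. The safe rule may be worse than optimal by a large factor. We will show that a suitable controller needs it for only a small fraction of the time.

### 3.2 The safe rule

The rule has a *setting* $(\varepsilon,K)$, where $\varepsilon\in\{1/4,1/5,\dots\}$ and $K\ge1$. Put $M=1+960/\varepsilon^2$. Capacity is divided as follows.

- Each station runs a *regular server* of speed $1-2\varepsilon$ for jobs in their first $K$ operations.
- One *overflow server* of total speed $\varepsilon$ serves all later operations, wherever they are. It treats the remainder of a job as a single operation.
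- The oldest job in the network receives an extra rate $\varepsilon$.

The rates at any station sum to at most one.

A *visit* is a maximal interval of safe mode that a job spends in one operation. Its *weight* is $M^{-i}$, where $i$ is the number of earlier visits of the job. Its *index* is the amount of its server's time that it has received, divided by its weight.

Each server works on its visits of smallest index. Ties share the server in proportion to their weights, so tied indices rise together. When the setting changes, all jobs begin new visits and their visit counts return to zero.

With one server and one visit per job, this rule is least attained service (LAS).

### 3.3 Running episodes without a simulator

A *table controller* acts at multiples of a rational step $\Delta$. It rounds the times in its observed history down to multiples of some $2^{-m}$. It then looks up the step number and the rounded history in a finite table, which gives feasible rational rates for the operations present. These rates are held for one step, and an operation that finishes leaves its share unused. The controller idles if the table has no entry.

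An *expert* consists of a table controller and positive integers $T,H,b,B$. There are countably many experts.

**Algorithm 1: running an expert for one round**

1. Begin in safe mode. Start an independent Poisson clock of rate $1/T$.
2. At each tick, end the current episode, if there is one. If at most $b$ jobs are present and none is *flagged*, start a new episode. Otherwise use safe mode.
3. At the start of an episode, permanently flag all jobs present. They form the *background*. Jobs arriving during the episode form the *foreground*.
4. Run the controller on the foreground, as if the network had started empty at the tick. Give all unused capacity to the background, without idling.
5. Abort the episode and enter safe mode as soon as more than $B$ jobs have arrived in it, or the integral over the episode of $1+(\text{number of foreground jobs})$ reaches $HT$.
6. At the end of the round, end any episode and enter safe mode.

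An episode lasts at most $HT$ and holds at most $b+B$ jobs. Over its whole life, a job is in the foreground at most once and in the background at most once. It therefore makes at most $K+2$ visits under one setting.

The foreground does not depend on the earlier history. Since the time to the next tick is exponential, its expected cost is a truncated discounted cost from the empty state. Discounted episodes thus survive from [9], but the discount rate $1/T$ is now learned.

### 3.4 Choosing the setting and the expert

Fix a setting and a finite set $A$ of jobs. Feed the work $p_n^l$, $n\in A$, to an LAS server of speed $1-3\varepsilon$, separately for each $l$. Feed $p_n^{>K}$ to an LAS server of speed $\varepsilon/2$. Let $F_n(A)$ be one plus the sum of the $L+1$ sojourn times of job $n$.

Define $v_{\varepsilon,K}(u)=\sum_{n\in A}F_n(A)$, where $A$ consists of the arrivals in $(0,u]$. The scheduler can compute this number once those jobs have left.

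Fix a list of settings in which every setting occurs infinitely often. Fix also a list of all experts, beginning with one that has $T=H=b=B=1$. Put $k_j=\lceil\log(j+1)\rceil$.

**Algorithm 2: the policy $\Pi$**

Start at position $a=1$ in the list of settings. Epoch $j=1,2,\dots$ consists of $j$ rounds of length $j$. Its admissible experts are those among the first $k_j$ that have $T,H,b,B\le k_j$. In each round:

1. Let $u$ be the largest integer, not exceeding the current time, such that all arrivals in $(0,u]$ have left. If $v_{\varepsilon,K}(u)>au$ for the current setting, increase $a$ by one.
2. Select an admissible expert with the bandit algorithm Exp3.P [5], restarted in each epoch with confidence parameter $(j+1)^{-2}$.
3. Run Algorithm 1. Report the loss $\min\{1,\mathrm{cost}/(jk_j^2)\}$, where the cost is the integral of the number of jobs over the round.

## 4 Scope of the guarantee

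### 4.1 Inputs that are covered

*Poisson arrivals.* Suppose that jobs are i.i.d. and (A1) holds. An M/G/1 processor-sharing queue with load $\rho$ and speed $c>\rho$ holds $\rho/(c-\rho)$ jobs on average, whatever the size distribution. This gives (A2). It also gives (A3), because $r[p^{>K}]\to0$. The model of [9] is included, with arbitrary service distributions of finite mean in place of exponential ones.

*Periodic arrivals.* Now let the Poisson rate and the law of the jobs vary periodically, with a uniform phase. Delay each job to an independent uniform time in the next period. This produces the previous case and costs each job at most two periods. So (A1) again suffices, even if stations are overloaded during part of each cycle.

*Dependent input.* With bounded routes and (A1), it suffices that each stream $(t_n,p_n^l)$ has finite mean stationary delay in a first-come first-served queue of some speed below one.

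### 4.2 The speed margin cannot be removed

**Theorem 2.** *For every policy $\pi$ there is a stationary ergodic input to one station, with one operation per job and load below $0.6$, such that (A1) and (A3) hold, some policy has finite cost almost surely, and $\mathbb P(\eta_\pi=\infty)>0$.*

Thus Theorem 1 would be false, for every choice of $\Pi$, if (A2) allowed $c=1$. The proof is in Section 6.6.

## 5 Conclusion

Under (A1)–(A3), knowing the law of the input gives no long-run advantage in scheduling a multiclass network. Neither a simulator nor a known stabilizing policy is needed. Without the speed margin, knowledge of the law can make the difference between finite and infinite cost.

Three questions remain open: whether (A3) can be dropped, whether preemption is needed, and which classes of inputs admit efficient learners with useful rates.

## 6 Appendix

### 6.1 A tail inequality for the safe rule

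This section is deterministic. Consider servers that follow the index rule of Section 3.2, with any $\varepsilon\in(0,1)$, and suppose that each job makes at most $K+2$ visits. Let the numbers $F_n\in[0,\infty]$ satisfy:

**(W)** For every server and bounded interval $I$, the jobs with $[t_n,t_n+F_n]\subset I$ require at most $(1-\varepsilon)|I|$ of that server's time.

Fix an interval $[s,t]$. Let $z_n$ be the time that job $n$ spends in visits during $[s,t]$, and $e_n$ the rest of its time in the network during $[s,t]$. Put
$$G_n=\min\{t-s,\ F_n+(s-t_n)^++e_n\},$$
$$Z(y)=\sum_n z_n1\{z_n>y\},\qquad g(y)=\sum_{n:\,z_n>0}G_n1\{G_n>y\}.$$

**Lemma 1.** *Let $C=4M^{K+2}$. For all $y\ge0$ and all integers $i\ge0$,*
$$Z(0)\le Cg(0),\qquad Z(C^{i+1}y)\le C\big(2^{-i}g(0)+g(y)\big).\tag{6.1}$$

*Proof.* Truncate the visits to $[s,t]$ and discard those of duration zero. Let visit $v$ have weight $w_v$, duration $d_v$ and final index $h_v>0$. If it belongs to job $n$, let $D_v$ be $G_n$ plus the durations of the earlier truncated visits of that job.

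For $0<\ell<2(t-s)$, call $v$ *$\ell$-short* if $D_v\le\varepsilon\ell/8$, and *$\ell$-long* otherwise. For a short visit, the cap $t-s$ in $G_n$ is inactive. Hence $[t_n,t_n+F_n]$ lies within $\varepsilon\ell/8$ of the start of the visit. By (W), the short visits that start at one server in an interval $I$ receive at most
$$(1-\varepsilon)(|I|+\varepsilon\ell/4)\tag{6.2}$$
of its time.

*Step 1: every delay is supported by long visits.* Let $I_v\subset[s,t]$ be the maximal interval, ending with $v$, throughout which the server works on indices at most $h_v$. It contains $v$. Indices never decrease, so by maximality every visit $v'$ served in $I_v$ starts in $I_v$. Such a visit receives at most $h_vw_{v'}$ there.

Choose $\ell\in2^{\mathbb Z}$ with $\ell/2<|I_v|\le\ell$. By (6.2), short visits use at most $(1-\varepsilon/2)|I_v|$ of the interval. The $\ell$-long visits starting in $I_v$ therefore have total weight at least
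$$\varepsilon\ell/(4h_v).\tag{6.3}$$

*Step 2: charging.* Group the visits by their server, their $\ell$, and the dyadic cell of length $\ell$ in which they start. For one group, let $W$ be the weight of all $\ell$-long visits at that server that start in the cell or in one of its two neighbours.

By (6.3), every member of the group has $1/h_v\le4W/(\varepsilon\ell)$. By (6.2), the short members satisfy $\sum h_vw_v\le\ell$. Their weight is thus at most $4W/\varepsilon$, and the weight of the long members is at most $W$. The group contributes at most $5\ell W/\varepsilon$ to $\sum w_vd_v$.

Put $m(y)=\sum_vw_vd_v1\{d_v>y\}$. Only scales $\ell>y$ contribute to it. A visit $v$ is charged by at most three cells per scale, and the scales at which it is long sum to at most $16D_v/\varepsilon$. Hence
$$m(y)\le\frac{240}{\varepsilon^2}\sum_vw_vD_v1\{D_v>\varepsilon y/8\}.\tag{6.4}$$

*Step 3: contraction.* If $D$ is a sum of at most $K+2$ nonnegative terms $x$, then
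$$D1\{D>z\}\le2\sum x\,1\{x>z/(2K+4)\}.\tag{6.5}$$
The weights of one job sum to at most 2, and the weights after visit $v$ sum to at most $w_v/(M-1)$. Put $C_0=16(K+2)/\varepsilon$. Applying (6.5) in (6.4) gives
$$m(y)\le\tfrac12m(y/C_0)+Mg(y/C_0).$$
Since $m(0)$ is finite, we get $m(0)\le2Mg(0)$. Iterating gives
$$m(C_0^iy)\le2M\big(2^{-i}g(0)+g(y)\big).$$
All weights are at least $M^{-K-1}$, so (6.5) also gives $Z(y)\le2M^{K+1}m(y/(2K+4))$. As $C\ge C_0\ge2K+4$, this proves (6.1). □

### 6.2 The setting stabilizes

Under LAS, an item of size $x$ leaves when the queue with all sizes truncated at $x$ first runs out of work after its arrival. Therefore $F_n(A)$ increases with $A$. Put $F_n=\sup_AF_n(A)\ge1$, and call the setting *valid* if $r[F]<\infty$.

These marks satisfy (W) for the safe rule. Indeed, take $A$ to be the set of jobs with $[t_n,t_n+F_n]\subset I$. The LAS servers of Section 3.4 finish $A$ within $I$. So $A$ brings at most $(1-3\varepsilon)|I|$ work to each station and at most $\varepsilon|I|/2$ overflow work. It remains to divide by the speeds $1-2\varepsilon$ and $\varepsilon$.

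**Lemma 2.** *A valid setting exists. Almost surely, $\Pi$ changes its setting finitely often, its final setting is valid, and every job leaves.*

*Proof.* Suppose that a stream is servable at speed $c$, and run LAS on it at speed $c'>c$. The sojourn times of the slower schedule satisfy (W) with margin $1-c/c'$. On $[0,t]$, the resulting $g(0)$ is at most the cost of that schedule on $[0,2t]$. By Lemma 1, there is a constant $A_0$ that bounds the average cost of LAS with positive probability.

Let $x_n^{(z)}$ be the LAS sojourn time of $n$ among the jobs arriving within $z$ of $t_n$, capped at $z$. By monotonicity, $\sum_{z<t_n\le t-z}x_n^{(z)}$ is at most the LAS cost on $[0,t]$. The ergodic theorem gives $r[x^{(z)}]\le A_0$, and we may let $z\to\infty$.

Choose $\varepsilon$ with $1-3\varepsilon$ above the speed in (A2), and choose $K$ from (A3) at speed $\varepsilon/4$. By the argument above, this setting is valid.

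For a valid setting, $v_{\varepsilon,K}(u)\le\sum_{0<t_n\le u}F_n$, so $\sup_{u\ge1}v_{\varepsilon,K}(u)/u<\infty$. Such a setting occurs at arbitrarily late positions in the list. Hence $a$ eventually stops increasing.

From then on the oldest job receives a fixed positive rate in safe mode. A job is present in at most two episodes, so by induction every job leaves. Consequently $u\to\infty$ in Algorithm 2.

For an invalid setting, the same truncation gives $v_{\varepsilon,K}(u)/u\to\infty$. It therefore cannot be the final setting. □

Applying Lemma 1 to the safe rule alone, with a valid setting, shows that $\eta^*<\infty$.

### 6.3 From an arbitrary policy to a table controller

**Lemma 3.** *For $c>\eta^*$ and $\delta>0$, some nonrandomized policy has $\mathbb P(\eta_\pi\le c)\ge1-\delta$.*

*Proof.* By fixing the seed, choose a nonrandomized $\pi$ for which $A=\{\eta_\pi\le c\}$ has positive probability. This event is determined by the observations. By martingale convergence there is an event $A'$, observable by some finite time $t_0$, with
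$$p=\mathbb P(A')>0,\qquad \mathbb P(A\mid A')\ge1-\delta/3 .$$
Choose $m$ with $(1-p)^m\le\delta/3$.

Make trials at times $\tau_1<\dots<\tau_m$, with independent gaps uniform on $[t_0,t_0+V]$. In trial $i$, run $\pi$ on the arrivals after $\tau_i$ and give unused capacity to older jobs. If $\theta_{\tau_i}\omega\in A'$, keep this trial forever.

For indicator functions $f_i$,
$$\mathbb E\prod_if_i(\theta_{\tau_i}\omega)\to\prod_i\mathbb Ef_i\qquad(V\to\infty).$$
To see this, average over the last gap, apply the mean ergodic theorem, and use induction. So for large $V$, with probability at least $1-\delta$, some trial $i$ is kept and $\theta_{\tau_i}\omega\in A$.

The finitely many older jobs then leave, because $\rho_l<1$ gives every station unbounded unused time. The cost is therefore at most $c$. Finally, fix the seed again. □

**Lemma 4.** *For a nonrandomized policy $\pi$ and $R,\delta>0$, some table controller $\varphi$ satisfies $\int_0^R(N^\varphi-N^\pi)^+du\le\delta$ with probability at least $1-\delta$.*

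*Proof.* Choose an integer $B'$ such that, with probability at least $1-\delta/2$, the arrivals in $(0,R]$ together with their operations number at most $B'$. We work on this event.

We first build a controller that acts at multiples of $\Delta$ and uses exact observations. It keeps a virtual time $u$, initially zero, such that every operation has received at least the service that $\pi$ gives it by time $u$. It can therefore reconstruct the history of $\pi$ up to $u$.

Fix a small rational $\alpha>0$. At time $k\Delta$, let $u'$ be the smallest of $u+(1-\alpha)\Delta$, $k\Delta$, and the first arrival time after $u$. Compute the service that $\pi$ would give each operation during $(u,u']$ if none finished. Offer these amounts in the next step, rounding rates up to multiples of $\alpha/B'$. The rates are feasible, and each of these operations is either available or already finished.

After the step, the controller knows the first completion under $\pi$ in $(u,u']$, if there is one. It moves $u$ to that time, and otherwise to $u'$.

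Every step after the first either advances $u$ by $(1-\alpha)\Delta$ or reaches an arrival or a completion. Up to time $R$, the lag is thus at most $\alpha R+(B'+2)\Delta$. The integral in the lemma is at most $B'$ times this lag, which is below $\delta$ for small $\alpha$ and $\Delta$.

This controller makes finitely many decisions before time $R$. Each is a measurable, countably valued function of its history. By martingale convergence, each agrees with a finite table of the rounded history outside an event of arbitrarily small probability. Make these probabilities sum to at most $\delta/2$. Outside their union, the two controllers coincide. □

**Lemma 5.** *Given $c>\eta^*$, $\delta\in(0,1)$ and $b_0$, there are $H$ and $b\ge b_0$ with the following property. For every large $T$ there are a table controller and $B$ such that an episode started at time 0:*

1. *has expected foreground cost at most $(c+\delta)T$;*
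2. *is aborted, or ends with more than $b$ foreground jobs, with probability at most $\delta/H$.*

*Proof.* Put $\delta'=\delta/7$. Choose $H\ge2$ with $e^{-(H-1)/(1+c)}\le\delta'/H$, and choose $b\ge\max\{b_0,cH/\delta'\}$. By Lemma 3, take $\pi$ with $\mathbb P(\eta_\pi>c)\le\delta'/H$.

Write the time to the next tick as $\tau=T\xi$, with $\xi$ a standard exponential variable. On $\{\eta_\pi\le c\}$ we have
$$\limsup_{T\to\infty}\frac1T\int_0^\tau N^\pi\le c\xi,\qquad \limsup_{T\to\infty}\mathbb E[N^\pi(\tau)\mid\omega]\le c .$$
The second bound is the usual comparison of Abel and Cesàro means. By Markov's inequality and the reverse Fatou lemma, for large $T$,
$$\mathbb E\min\Big\{\int_0^\tau N^\pi,\ HT\Big\}\le(c+2\delta')T,$$
$$\mathbb P\Big(\int_0^\tau(1+N^\pi)>(H-1)T\ \text{ or }\ N^\pi(\tau)>b\Big)\le\frac{4\delta'}H .$$

Choose $B$ so that more than $B$ jobs arrive in $(0,HT]$ with probability at most $\delta'/H$. Apply Lemma 4 with $R=HT$ and accuracy $\delta'/H$. Outside its exceptional event, the probability that $\tau\le HT$ and $N^\varphi(\tau)>N^\pi(\tau)$ is at most $\delta'/H$.

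Adding these errors bounds the cost by $(c+5\delta')T$ and the probability by $7\delta'/H$. □

### 6.4 The cost of a good expert

**Lemma 6.** *Fix $H$, $b$ and $\gamma\in(0,1)$. There is $\sigma>0$ such that, for every large $T$, some event $\mathcal E$ of probability at least $1-\gamma$ has the following property. Suppose that an episode with these $H,b,T$ starts at a time $\tau$ with $\theta_\tau\omega\in\mathcal E$, and that all its background jobs have length at most $\sigma T$. Then its background is nonempty for at most $\gamma T$ time units.*

*Proof.* Take $\tau=0$ and put $\beta=(1-\max_l\rho_l)/4$. Let $[0,X)$ be the part of the episode in which the background is nonempty. Fix $z>0$ and $\ell\ge1/\beta$. Call $u\in[0,X-\ell]$ *good* if:

- the arrivals in $(u,u+\ell]$ bring at most $(1-3\beta)\ell$ work to each station;
- at most $\beta\ell/z$ foreground jobs are present at $u$;
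- foreground jobs of length above $z$ receive at most $\beta\ell$ service in $(u,u+\ell]$.

In the window $(u,u+\ell]$ of a good point, the foreground leaves at least $\beta\ell\ge1$ of every station unused. So either a background operation finishes or a unit of background work is done. The background has total length at most $b\sigma T$, so there are at most $b\sigma T$ disjoint good windows. The good points therefore have measure at most $2\ell b\sigma T$.

The foreground cost is at most $HT$. By Markov's inequality, the other points have measure at most
$$V=\int_0^{HT}1\{\text{the first condition fails at }u\}\,du+\frac{HTz}{\beta\ell}+\frac1\beta\sum_{0<t_n\le HT}q_n1\{q_n>z\}.$$
Using (A1) and the ergodic theorem, choose $z$ and then $\ell$ so that $\mathbb EV\le\gamma^2T/2$ for all $T$. Take $\mathcal E=\{V\le\gamma T/2\}$ and $\sigma=\gamma/(8b\ell)$. On $\mathcal E$,
$$X\le\ell+V+2\ell b\sigma T\le\gamma T$$
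once $T\ge4\ell/\gamma$. □

Now fix a valid setting, with marks $F_n$ and constant $C$. For a round $(s,s+U]$ with $U\ge1$, define its *carry-over*
$$\Theta=\sum_{n\text{ present at }s}\min\{U,\ F_n+s-t_n\}.$$
It is at least the number of jobs present at $s$.

Let $\tilde{\mathbb E}$ denote expectation over the clock of the round, given the entire input and the history up to $s$. We write $\langle x\rangle$ for the mass given to the round by a stationary random measure on $\mathbb R$ of intensity at most $x$. The measure is a function of the input and does not depend on $s$, $U$ or the state. By the ergodic theorem, its masses over the rounds up to time $t$ sum to at most $xt+o(t)$.

Put $\bar F_n=\sum_{m:|t_m-t_n|\le1}F_m$ and $\chi(\nu)=r[F1\{\bar F>\nu\}]$. Then $\chi(\nu)\to0$ as $\nu\to\infty$. In any unit interval, the jobs with $\bar F_n\le\nu$ have total $F_n$ at most $\nu$. So if $A$ is a union of $Q$ intervals within the round,
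$$\sum_{t_n\in A}F_n\le\nu(|A|+Q)+\langle\chi(\nu)\rangle .\tag{6.6}$$

**Theorem 3.** *For a valid setting and $c>\eta^*$, there are an expert and a constant $C'$ such that a round run with this setting and expert satisfies, from every initial state,*
$$\tilde{\mathbb E}[\mathrm{cost}]\le\langle c\rangle+C'(1+\Theta).$$

*Proof.* Fix $c_0\in(\eta^*,c)$. We choose the constants in the following order.

1. Choose $\nu\ge1$ with $2C\chi(\nu)\le(c-c_0)/2$, and then $i$ with $\nu C2^{-i}\le1/4$.
2. Choose $\delta>0$ small in terms of $\nu$, $i$, $C$ and $c-c_0$.
3. Take $H$ and $b\ge4\nu C$ from Lemma 5 for $c_0$ and $\delta$.
4. Take $\sigma$ from Lemma 6 for $\gamma=\delta/(3bH)$.
5. Take $T$ so large that both lemmas apply, $T\,r[1\{q>\sigma T\}]\le\gamma$, and $r[F1\{F>2HT\}]\le\delta$.

Lemma 5 then supplies the controller and $B$. Below, $C'$ denotes constants that may depend on the expert.

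*Episodes.* Ticks have rate $1/T$, and the foreground of an episode depends only on the shifted input and the gap to the next tick. Summing over ticks and using Lemma 5, the foreground cost has $\tilde{\mathbb E}$-mean at most $\langle c_0+\delta\rangle$.

Call an episode *irregular* if a hypothesis of Lemma 6 fails. Each job enters the background at most once. So the mean number of irregular episodes is at most $\langle2\gamma/T\rangle+\Theta$. The background costs at most $b\gamma T$ in a regular episode and at most $bHT$ in an irregular one. Its total cost $Y$ therefore satisfies
$$\tilde{\mathbb E}Y\le\langle\delta\rangle+C'\Theta.\tag{6.7}$$

Say that an episode *fails* if it is followed by safe mode within the round. A failure requires the event in part 2 of Lemma 5, an irregular episode, or a gap between ticks of at most $\gamma T$. The number $Q$ of safe stretches is one plus the number of failures. Hence
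$$HT\,\tilde{\mathbb E}Q\le\langle2\delta\rangle+C'(1+\Theta).\tag{6.8}$$

*Jobs that reach safe mode.* Apply Lemma 1 to the round. Put $\Gamma=\tilde{\mathbb E}g(0)$, which is finite, and let $S$ be the total time in safe mode.

A foreground job has a visit in the round only if its episode or the next one fails. This has two consequences:

- Every new job with a visit arrives during a safe stretch, or at most $2HT$ before one.
- The jobs with visits have total foreground time at most $2HTQ$.

Their background time is at most $Y$. By (6.6),
$$g(0)\le\Theta+\nu\big(S+(2HT+1)Q\big)+\langle\chi(\nu)\rangle+2HTQ+Y.\tag{6.9}$$
Also $e_n\le2HT$. So $G_n>4HT$ forces $\min\{U,F_n+(s-t_n)^+\}$ to exceed both $2HT$ and $G_n/2$. This gives
$$g(4HT)\le2\Theta+\langle2\delta\rangle.\tag{6.10}$$

*Time in safe mode.* Every instant of safe mode is of at least one of three kinds.

- A tick would start an episode. Each such tick ends a stretch, and ticks have rate $1/T$. This time therefore has mean at most $T\tilde{\mathbb E}Q$.
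- More than $b$ jobs are present. This time is at most $Z(0)/b$.
- A flagged job is present. It has been there since the stretch began, and it cannot appear in a later stretch. For every $y$, this time is at most $yQ+Z(y)$.

Take $y=4HTC^{i+1}$. Lemma 1 gives
$$\tilde{\mathbb E}S\le(T+y)\tilde{\mathbb E}Q+C\big(b^{-1}+2^{-i}\big)\Gamma+C\,\tilde{\mathbb E}g(4HT).\tag{6.11}$$

Substitute (6.11) into (6.9). The coefficient of $\Gamma$ on the right is at most $1/2$. By (6.7), (6.8) and (6.10),
$$\Gamma\le\langle2\chi(\nu)+C''\delta\rangle+C'(1+\Theta),$$
where $C''$ depends only on $\nu$, $i$ and $C$.

The cost of safe mode is $Z(0)\le Cg(0)$. Adding the foreground, background and safe costs gives intensity at most
$$c_0+2\delta+2C\chi(\nu)+CC''\delta .$$
This is at most $c$ by the choices of $\nu$ and $\delta$. □

### 6.5 Proof of Theorem 1

There are countably many settings. By Lemma 2 we may fix a valid one and work on the event that it is used from some time $s_0$ onward. Let $\tau_j\sim j^3/3$ be the end of epoch $j$. Below, $\sum_r$ runs over the rounds between $s_0$ and $\tau_j$, and $k=k_j$.

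*Step 1: $\sum_r\Theta_r=o(\tau_j)$ almost surely.* Apply Lemma 1 to $[s_0,\tau_j]$. Whichever experts were used, $e_n\le2k^2$ and $\sum_ne_n\le2k\tau_j$. By the ergodic theorem,
$$g(0)=O(k\tau_j),\qquad g(4k^2)\le O(1)+2\sum_{0<t_n\le\tau_j}F_n1\{F_n>2k^2\}=o(\tau_j).$$
Take $i=\lceil2\log_2k\rceil$ and $y=4k^2C^{i+1}$. Then $Z(y)=o(\tau_j)$. Moreover, $y$ tends to infinity and is bounded by a power of $\log j$.

The jobs present at $s_0$ all leave, so they contribute a finite amount to $\sum_r\Theta_r$. We split the other terms by the age of the job at the start of the round.

- *Age at most $2y$.* In a round starting at $s$, these terms sum to at most $\sum_{s-2y\le t_n\le s}(F_n+2y)$. Over all rounds up to $\tau_j$, this bound has expectation $O(j^2y^2)$. By the Borel–Cantelli lemma it is $o(\tau_j)$ along $j=2^m$.
- *Age above $2y$.* Such a job has $z_n>y$, and its life up to $\tau_j$ is at most $2z_n$. Among the rounds in which it is counted, all but the last lie inside its life. Its total contribution is therefore at most $F_n+4z_n$. The sum over these jobs is at most
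$$5Z(y)+\sum_{0<t_n\le\tau_j}F_n1\{F_n>y\}=o(\tau_j).$$

This proves the claim along powers of two. It follows for all $j$, because the sum is nondecreasing and $\tau_{2j}=O(\tau_j)$.

*Step 2: truncating the losses is harmless.* Lemma 1 and (6.6) show that a round of epoch $j$ costs at most
$$2k_jj+C\big(\Theta+2k_jj+\nu(j+1)+\langle\chi(\nu)\rangle\big).$$
For fixed $\nu$ and large $j$, its excess over $jk_j^2$ is thus at most $C\Theta+\langle C\chi(\nu)\rangle$. Apply Step 1 and let $\nu\to\infty$. The total excess up to $\tau_j$ is $o(\tau_j)$.

*Step 3: comparison with a good expert.* We use the following guarantee [5; 7, Theorem 3.2]. Consider $n$ rounds, $k$ arms, and losses in $[0,1]$ that may depend on earlier choices. With probability at least $1-\delta$, the total loss of Exp3.P exceeds that of the best arm by at most $6\sqrt{nk\log(k/\delta)}$.

In each round, draw a clock for every admissible expert. Define the loss of an expert as the loss it would report if it were run from the actual state at the start of that round. Given the input and the clocks, these losses depend only on earlier choices, so the guarantee applies.

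Fix $c>\eta^*$ and take the expert of Theorem 3. It is admissible in all late epochs. By the Borel–Cantelli lemma, almost surely both of the following hold in every late epoch $j$:

- the total loss of $\Pi$ exceeds that of this expert by at most $j^{2/3}$;
- the total loss of this expert exceeds the sum of its $\tilde{\mathbb E}$-means by at most $j^{2/3}$.

The second statement uses the Azuma–Hoeffding inequality. In units of cost, the two errors total at most $2j^{5/3}k_j^2=o(j^2)$.

Sum over the epochs and apply Theorem 3 and Steps 1 and 2. We obtain
$$\int_0^{\tau_j}N^\Pi\le c\tau_j+C'\sum_r(1+\Theta_r)+o(\tau_j)=c\tau_j+o(\tau_j).$$
Since $\tau_{j+1}/\tau_j\to1$, we have $\eta_\Pi\le c$ almost surely. Let $c$ decrease to $\eta^*$ along a sequence. The reverse inequality holds by (2.1). □

### 6.6 Proof of Theorem 2

The building block adapts the lower bound of Motwani, Phillips and Torng [16] for scheduling without knowledge of job sizes.

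For $k\ge k_0$, put $n=2^{8k^3}$, $m=n^{3/4}$ and $c_k=n^2m/k^3$. A *block of type $k$* has duration $2n^2$. At its start, a batch of $n$ jobs arrives, with sizes $a_{k,1},\dots,a_{k,n}$. Beginning at time $t_0=2n-2m$ within the block, $n^2$ jobs of size one arrive at unit intervals.

Concatenate i.i.d. blocks, choosing type $k$ with probability $p_k$ proportional to $1/(k^2c_k)$. The mean duration $\mu$ is finite. For a fixed array $a$, take the stationary version of this input, which is ergodic. All blocks of one type have the same sizes, so these sizes are part of the law.

Draw the entries of $a$ independently, with $\mathbb P(a_{k,i}=x)=2^{-x}$ for $x\ge1$. Call $a$ *typical* if, for every $k$,

- $|\sum_ia_{k,i}-2n|\le m$, and
- at least $3m$ of the sizes $a_{k,i}$ exceed $k^3$.

By Chebyshev's inequality, we can choose $k_0$ so that $a$ is typical with probability above $3/4$. For typical $a$, the load is below $0.6$, and (A1) and (A3) hold.

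*An informed policy.* It recognizes $k$ from the batch size and serves the batch in increasing order of size until $t_0$. At most $3m$ work then remains, held by at most $3m/k^3+1$ jobs. It serves the unit jobs as they arrive and then finishes the batch within the block. The block costs $O(c_k)$. Since $\sum p_kc_k<\infty$, its average cost is finite almost surely.

*The given policy $\pi$.* We now average over $a$, without conditioning on typicality. In the first block of type $k$ that starts after time 0, the batch sizes are independent of everything observed earlier.

Each completed unit of service on a batch job finishes that job with conditional probability $1/2$. At most $t_0$ units are completed by time $t_0$. So, with probability tending to one, at least $m/2$ batch jobs are then unfinished.

Given the history, each unfinished job independently has probability $1/2$ of needing a whole unit after its current one. Hence, with probability tending to one, at least $m/5$ jobs have remaining size at least one.

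These jobs and the unit jobs cannot be finished faster than one per unit time. At least $m/5$ jobs are therefore present for the next $n^2$ time units. The block costs at least $k^3c_k/5$.

For large $k$, a whole block of type $k$ occurs by time $2\mu/p_k=O(k^2c_k)$ with probability at least $1/2$. So with probability at least $1/3$, the average cost up to that time is at least a fixed positive multiple of $k$. By the reverse Fatou lemma, $\mathbb P(\eta_\pi=\infty)\ge1/3$.

Atypical arrays have probability below $1/4$. By Fubini's theorem, some typical array has $\mathbb P(\eta_\pi=\infty\mid a)>0$. □
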